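# Two Scalars per Layer Suffice: Controllability of Allen-Cahn Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen-Cahn message passing (ACMP) with fixed edge weights has no weight matrix in its propagation. Each channel learns only a coupling strength and the strength of a double-well force. We ask what one channel can compute when these two real numbers may change from layer to layer. For almost all inputs, including many with repeated entries, we determine the set of possible outputs exactly. On every connected graph with at least three nodes, the networks approximate precisely the maps that are odd, commute with automorphisms and keep twin nodes in order. For almost all edge weights, $19n$ layers fit generic data with $n$ node values exactly, while $n/2$ layers are necessary. The main tool is the monodromy of the Allen-Cahn flow in complex time, which splits the graph Laplacian into its individual edges.

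## 1 Introduction

Universality theorems for graph neural networks (GNNs) usually place a trainable perceptron inside every message passing step. The ACMP-GCN propagator of Wang et al. (2023) is at the opposite extreme. It treats node features as particles in a double-well potential that attract or repel along edges, and it trains two scalars per channel. Its theory concerns boundedness and oversmoothing.

In the original model these scalars are shared by all layers, so the outputs of a channel on a given input form a two-parameter family. We untie them, and ask which outputs can be produced by scheduling attraction, repulsion and the double-well force alone. Every node of every graph receives the same schedule, so the schedule has no direct way to address a node.

The answer has three parts. 1) Apart from an explicit degenerate case, the only obstacle to reaching an output is a finite family of invariant linear subspaces. 2) The depth needed to fit a training set is linear in the number of samples. For almost all edge weights it is within an absolute constant factor of the parameter-counting bound. 3) The maps that can be approximated admit a complete description.

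These are statements about expressive power. The schedules use both signs of both scalars, and we do not bound their size.

## 2 Background

**Allen-Cahn message passing.** Let $\mathcal G$ have $N$ nodes and symmetric weights $w_{ij}\ge0$, positive exactly on edges. Write $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$. One channel of ACMP-GCN is

$$\dot x=-\alpha Lx+\delta(x-x^3),\tag{1}$$

where powers are entrywise and $\alpha,\delta\in\mathbb R$ are learned. In Wang et al. (2023), $w_{ij}$ is the GCN weight minus a bias $\beta$. We fix any $\beta$ that keeps it positive on edges, for example $\beta=0$. Then $\alpha>0$ is attraction and $\alpha<0$ is repulsion.

**Geometric control.** Let two analytic vector fields on $\mathbb R^n$ generate the Lie algebra $\mathfrak g$, and let $\mathfrak g(z)$ be the space of its values at $z$. We use three classical results.

* *Orbit theorem* (Nagano, 1966; Sussmann, 1973). The points reached from $z$ by composing the two local flows, in both time directions, form a connected immersed analytic submanifold. Its tangent space at each of its points $y$ is $\mathfrak g(y)$.
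* *Krener's construction* (Krener, 1974). Suppose $\mathfrak g(z)=\mathbb R^n$ and $\eta>0$. There is a composition $\psi_t$ of $n$ flows, with times $t=(t_1,\dots,t_n)$, such that $t\mapsto\psi_t(z)$ has invertible derivative at some $t^0\in(0,\eta)^n$.
* *Product formulas* (Abraham et al., 1988, Chapter 4). Suppose the flow of $Z\in\mathfrak g$ exists on a compact set up to time $T$. By the Lie-Trotter and commutator formulas, its time-$T$ map is a uniform limit there of compositions of the two flows.

## 3 Motivations

### 3.1 Both forces and both signs

If $\delta=0$ in all layers, the output lies on the curve $u\mapsto e^{uL}x$. If $\alpha=0$, no feature changes sign. If $\alpha\ge0$, system (1) is cooperative, so entrywise ordered inputs have ordered outputs.

The restriction $\delta\ge0$ also creates obstacles. On a complete graph with equal weights, four features $x_1<x_2<x_3<x_4$ satisfy

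$$\frac d{dt}\log\frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_1)(x_4-x_2)}=-\delta(x_4-x_1)(x_3-x_2)$$

for every $\alpha$. A theory covering all graphs must therefore allow both signs of $\delta$.

### 3.2 The double well in complex time

Without coupling, and with $\delta=1$, a feature evolves as

$$x_i(t)=\frac{e^tx_i}{\sqrt{1+(e^{2t}-1)x_i^2}}.$$

The branch point of this square root depends on $|x_i|$. Continuing around it reverses the sign of node $i$ and leaves the nodes with other absolute values unchanged. Analytic identities survive such continuation. Any identity that constrains the outputs must therefore survive sign changes of single nodes, and averaging over these isolates single edges.

## 4 Layer-wise Allen-Cahn Message Passing

**Network architecture.** A *layer* is the time-one map of (1) for some $(\alpha,\delta)\in\mathbb R^2$. A *network* of depth $\ell$ is a composition of $\ell$ layers. Depth thus counts parameter pairs rather than solver steps. Solutions can blow up when $\delta<0$, so a network is defined on an open set. Its inverse is a network of the same depth.

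**Datasets.** A list of inputs on several graphs is one input on their disjoint union. Two inputs are *equivalent* if a weight-preserving graph isomorphism carries one to the other or to its negative. Networks send equivalent inputs to equivalent outputs.

**Invariant subspaces.** A linear subspace is *invariant* if it is closed under $x\mapsto Lx$ and $x\mapsto x^3$. It then has a basis of $\{0,\pm1\}$-vectors with disjoint supports, which we call its *classes* (Lemma 1). In particular, there are finitely many invariant subspaces.

Let $U(x)$ be the smallest one containing $x$. This is a signed version of color refinement. We call $x$ *regular* if $U(x)=\mathbb R^N$. Every vector whose entries are nonzero and have distinct absolute values is regular.

**Twins and rigidity.** Two nodes $i,j$ are *twins* if $w_{ik}=w_{jk}$ for all $k\ne i,j$. The hyperplane $x_i=x_j$ is then invariant, so no network reverses their order.

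A graph is *rigid* if every coordinate vector $e_k$ is regular. A connected graph is rigid if the edges at each node have distinct weights. Indeed, an invariant subspace containing $e_k$ contains $Le_k-L_{kk}e_k$, and hence $e_i$ for every neighbor $i$ of $k$. Almost every weighting of every connected graph is therefore rigid.

## 5 Expressive Power

The proofs are in the appendix. The first result allows disconnected graphs.

**Proposition 1.** *Suppose no class of $U(x)$ is an eigenvector of $L$. Then the outputs of all networks on the input $x$ form exactly the connected component of $x$ in $\{y:U(y)=U(x)\}$.*

In the rest of this section, all graphs are connected and have at least three nodes.

**Proposition 2.** *For $a=1,\dots,m$, let $x^a,y^a$ be regular vectors on a graph $\mathcal G_a$. Suppose no two of the $x^a$ are equivalent, and no two of the $y^a$ are equivalent. A single network sends every $x^a$ to $y^a$ if and only if, for each $a$, these two vectors order every pair of twins in the same way.*

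Call such data *admissible* when the twin condition holds, and let $n$ be their total number of nodes.

**Proposition 3.**

1. *If all the graphs are rigid, all admissible data are fitted exactly with depth at most $19n$.*
2. *For every graph $\mathcal G$ and compact set $K$ of regular vectors, there is a constant $C$ such that any admissible data of $m$ samples, with inputs and targets in $K$, are fitted exactly with depth at most $Cm$.*
3. *For fixed inputs, the targets fitted with depth less than $n/2$ form a null set.*

Neither upper bound depends on how close the samples are to one another.

**Proposition 4.** *Let $\mathcal G_1,\dots,\mathcal G_m$ be pairwise non-isomorphic, and let $F^a:\mathbb R^{N_a}\to\mathbb R^{N_a}$ be measurable. The following are equivalent.*

1. *For each $\varepsilon>0$ there is one network which, on every $\mathcal G_a$, is defined and within $\varepsilon$ of $F^a$ outside a set of standard Gaussian measure at most $\varepsilon$.*
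2. *Almost everywhere, each $F^a$ is odd, commutes with the automorphisms of $\mathcal G_a$, and satisfies $(F^a_i(x)-F^a_j(x))(x_i-x_j)\ge0$ for all twins $i,j$.*

**Remark 1.** Part of this survives with attraction and a true double well only. By Lemma 2 and Krener's construction, the outputs of depth $n$ with $\alpha,\delta\ge0$ on the inputs of Proposition 2 contain a nonempty open subset of $\mathbb R^n$.

## 6 Examples

**Node classification.** On a rigid graph, any regular input can be given any of the $2^N$ sign labelings with $19N$ layers, whatever the homophily of the labeling.

**A symmetric input.** On the unweighted Petersen graph, $U(e_k)$ consists of the functions of the distance to $k$. On this space $L$ has eigenvectors $(1,1,1)$, $(3,1,-1)$ and $(6,-4,1)$, with distinct eigenvalues. Among their proper nonzero spans, only the constant line is closed under cubing. The outputs on $e_k$ are therefore exactly the nonconstant functions of the distance.

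**The hypothesis of Proposition 1.** Take two constant samples $c_1\mathbf 1$ and $c_2\mathbf 1$ with $0<c_1<c_2<1$. Their classes are eigenvectors, and every network preserves $(c_1^{-2}-1)/(c_2^{-2}-1)$. The hypothesis therefore cannot be dropped.

## 7 Related work

**Neural differential equations as control systems.** The closest work is Cuchiero et al. (2020), who interpolate any finite training set with five specially chosen vector fields. Agrachev & Sarychev (2020) treat generic fields. We follow both in stacking the samples and verifying a Lie rank condition. Their results do not cover (1), and the rank condition alone gives no global depth bound.

Ruiz-Balet & Zuazua (2023) and Álvarez-López et al. (2024) fit $m$ points of $\mathbb R^N$ with $O(mN)$ parameters, using ReLU neurons that can be placed and oriented freely. Proposition 3(1) attains the same order with two prescribed, permutation-equivariant polynomial fields. The last step of Proposition 4, contracting cells and then interpolating their centers, follows Li et al. (2023). Lloyd (2018) proves an analogous universality result for alternating two quantum Hamiltonians.

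**Expressivity and synchrony on graphs.** The results of Xu et al. (2019), Abboud et al. (2021) and Gonon et al. (2026) use trainable networks inside the message passing step. Our invariant subspaces are the synchrony and anti-synchrony subspaces studied by Aguiar & Dias (2021) and Nijholt et al. (2023). Proposition 1 shows that, under its hypothesis, there is no further constraint, even a nonlinear one. The sign-change argument adapts the classical proof that distinct square roots are linearly independent.

## 8 Conclusion

Once its two scalars depend on the layer, one ACMP channel approximates every map allowed by symmetry and twin order. On rigid graphs it interpolates with optimal depth up to a constant factor. We leave open whether an absolute constant works on all graphs, and whether negative $\delta$ can be avoided on graphs without twins.

# Appendix

* Appendix A proves the rank condition and Propositions 1 and 2.
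* Appendix B shows how to move one sample at a time and proves Proposition 3.
* Appendix C proves Proposition 4.

## A Reachable sets

For $\kappa\ge0$, let $Y_\kappa(x)=\kappa x-x^3$. Its flow is

$$\phi_t(x)_i=e^{\kappa t}x_i/\rho_i,\qquad \rho_i=\sqrt{1+\sigma x_i^2},\qquad \sigma=(e^{2\kappa t}-1)/\kappa,$$

with $\sigma=2t$ when $\kappa=0$. Networks use $\kappa=1$, and Appendix B also needs $\kappa=0$.

For a linear field $X(x)=Bx$, the pullback $(D\phi_t)^{-1}X\circ\phi_t$ is

$$X_\sigma=\sum_{i,j}B_{ij}\,x_j\,\frac{\rho_i^3}{\rho_j}\,\partial_i.\tag{2}$$

Its $t$-derivatives at $0$ are the brackets $\operatorname{ad}_{Y_\kappa}^kX$.

Let $P(y)$ be the subspace defined by all the relations $x_i=0$ and $x_i=\pm x_j$ that $y$ satisfies.

**Lemma 1.** *Let $O$ be a connected immersed analytic submanifold with $\phi_t(O)\subset O$ for $t\ge0$. Then $\operatorname{span}O=P(y)$ for some $y\in O$. In particular, every subspace closed under cubing has this form.*

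**Proof.** Each of the linear forms $x_i$ and $x_i\pm x_j$ either vanishes on $O$ or has a nowhere dense zero set in $O$. Choose $y$ outside the zero sets of the second kind. Then $O\subset P(y)$.

For each nonzero value $r$ of $|y_i|$, let $b_r$ be the vector equal to $\operatorname{sign}y_i$ where $|y_i|=r$, and zero elsewhere. These vectors form a basis of $P(y)$, and

$$\phi_t(y)=e^{\kappa t}\sum_r r(1+\sigma r^2)^{-1/2}\,b_r.$$

The functions $(1+\sigma r^2)^{-1/2}$ have different singular points, so they are linearly independent. Hence this curve spans $P(y)$. ∎

**Lemma 2.** *Suppose every row of the real $n\times n$ matrix $B$ has a nonzero off-diagonal entry. Suppose no proper subspace containing $z$ is closed under both $B$ and cubing. Then the Lie algebra generated by $Bx$ and $Y_\kappa$ satisfies $\mathfrak g(z)=\mathbb R^n$.*

**Proof.** Apply Lemma 1 to the orbit $O$ of $z$. Its span $P(y)$ is closed under cubing. It is also closed under $B$, because $e^{uB}O=O$. Hence $P(y)=\mathbb R^n$, so the numbers $y_i^2$ are nonzero and distinct. By the orbit theorem, it suffices to prove $\mathfrak g(y)=\mathbb R^n$.

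Let $\eta\perp\mathfrak g(y)$. By (2) and analyticity, for small $\sigma$,

$$\sum_{i,j}\eta_iB_{ij}y_j\,\rho_i^3/\rho_j=0.$$

Continue this identity around the distinct points $\sigma=-y_i^{-2}$. It remains true with each $\rho_i$ replaced by $\epsilon_i\rho_i$, for any $\epsilon\in\{\pm1\}^n$. Fix $a\ne b$, multiply by $\epsilon_a\epsilon_b\rho_a\rho_b$, and average over $\epsilon$. This gives the polynomial identity

$$\eta_aB_{ab}y_b(1+\sigma y_a^2)^2+\eta_bB_{ba}y_a(1+\sigma y_b^2)^2=0.$$

At $\sigma=-y_b^{-2}$ it yields $\eta_aB_{ab}=0$. For each $a$ we can choose $b$ with $B_{ab}\ne0$, so $\eta=0$. ∎

**Proof of Proposition 1.** Let $b_1,\dots,b_k$ be the classes of $U(x)$. In this basis cubing still acts entrywise, and $L$ has the matrix $B_{ac}=\langle Lb_a,b_c\rangle/\|b_a\|^2$. Row $a$ has a nonzero off-diagonal entry because $b_a$ is not an eigenvector.

Trajectories of (1) neither enter nor leave an invariant subspace. They therefore stay in a connected component of $\Sigma=\{y:U(y)=U(x)\}$. By Lemma 2 and the orbit theorem, every orbit in $\Sigma$ is open in $U(x)$. The orbits partition $\Sigma$, so they are its connected components. ∎

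**Proof of Proposition 2.** We first show that $x=(x^1,\dots,x^m)$ is regular on the disjoint union. The projection of $U(x)$ to any set of components is invariant. Its projection to one component is therefore the whole space. Hence every node lies in a class, and no class contains two nodes of one component.

Suppose a class meets both $\mathcal G_a$ and $\mathcal G_b$. Let $U'$ be the projection of $U(x)$ to these two components. The vectors of $U'$ that vanish on $\mathcal G_b$ form an $L$-invariant proper coordinate subspace on $\mathcal G_a$. This subspace is zero because $\mathcal G_a$ is connected. The same holds with $a$ and $b$ exchanged.

Thus $U'=\{(v,Sv)\}$ for a signed permutation matrix $S$ with $SL_a=L_bS$. Since the weights are positive, the signs of $S$ agree along edges, and hence everywhere. This makes $x^a$ and $x^b$ equivalent, a contradiction. So $x$ is regular, and likewise $y$.

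The regular vectors are the complement of finitely many subspaces. Removing subspaces of codimension at least two does not disconnect a connected open set. By Proposition 1, $y$ is therefore an output on $x$ exactly when no invariant hyperplane separates them.

The normal of an invariant hyperplane is an eigenvector of $L$ of the form $e_i$ or $e_i\pm e_j$. Every component has at least three nodes, so the support of this normal has an outside neighbor. This excludes $e_i$ and $e_i+e_j$. Finally, $e_i-e_j$ is an eigenvector exactly when $i,j$ are twins in one component. ∎

## B Depth

From now on $\phi_t$ is the flow of $Y_1$, and $A_u=e^{uL}$. Each is one layer.

Write $x\to_\ell y$ if $y$ is a limit of outputs on $x$ of networks of depth at most $\ell$. This relation is closed in $y$. Networks are continuous on open domains, so $x\to_k y\to_\ell z$ implies $x\to_{k+\ell}z$.

We write a dataset as $(p,\omega)$, where $p$ is one sample and $\omega$ collects the others.

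**Lemma 3.** *Let $z\in\mathbb R^n$ be regular, on a graph without isolated nodes. There is a smooth family $h_\theta$ of compositions of $2n$ flows of $Lx$ and $Y_\kappa$ such that $h_0$ is the identity and $\theta\mapsto h_\theta(z)$ is a local diffeomorphism at $0\in\mathbb R^n$. The maps and their inverses can be taken to be defined on any given compact set.*

**Proof.** Lemma 2 allows Krener's construction, with arbitrarily short times. Take $h_\theta=\psi_{t^0}^{-1}\circ\psi_{t^0+\theta}$. ∎

### B.1 Moving a sample that has a zero entry

Call $q$ a *wall point* if $q_j=0$ for one node $j$ and all its other entries are positive. Define

$$(T_cq)_j=0,\qquad (T_cq)_i=(q_i^{-2}-cw_{ij})^{-1/2}\quad(i\ne j),$$

whenever all the numbers $q_i^{-2}-cw_{ij}$ are positive. Networks are odd on each component, so we also call $-q$ a wall point and set $T_c(-q)=-T_cq$.

**Lemma 4.** *If $\omega$ has no zero entry and $T_cq$ is defined, then $(q,\omega)\to_8(T_cq,\omega)$.*

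**Proof.** Let $x$ have no zero entry. Put

$$s=\operatorname{sign}x,\qquad d_i=\sum_{k:\,s_k\ne s_i}w_{ik},\qquad \tau=e^{-2t}.$$

Then $\phi_t(x)_i^{-2}=1+\tau(x_i^{-2}-1)$, so $\phi_t(x)=s+O(\tau)$. Since $s_i(Ls)_i=2d_i$, applying $A_{-c\tau/4}$ adds $c\tau d_i+O(\tau^2)$ to this inverse square.

Now apply $\phi_{-t}$ and let $t\to\infty$. We obtain $x\to_3S_cx$, where $S_c$ keeps all signs and

$$(S_cx)_i^{-2}=x_i^{-2}+cd_i,$$

provided these numbers are positive. This always holds for $c\ge0$.

We may assume $q\ge0$, so that $(Lq)_j<0$. For small $\epsilon>0$, the vector $A_{-\epsilon}q$ is positive, and $S_c$ fixes it. The vector $A_\epsilon q$ is negative exactly at $j$, so it has $d_i=w_{ij}$ for $i\ne j$. Applying $S_c$ after $A_{\mp\epsilon}$ and letting $\epsilon\to0$ gives the two moves

$$(q,\omega)\to_4(q,S_c\omega),\qquad (q,\omega)\to_4(T_{-c}q,S_c\omega),$$

each valid when its right side is defined.

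Compose the first move with parameter $c$ and the second with parameter $-c$, starting with the one whose parameter is nonnegative. Their effects on $\omega$ cancel. ∎

### B.2 Moving the largest sample

**Lemma 5.** *Let $z,z'$ be vectors on a rigid graph with $N\ge3$ nodes. Suppose*

$$\|z\|_\infty=\|z'\|_\infty=\varrho>\max(1,\|\omega\|_\infty),$$

*and $z$ attains this norm at only one node. Then $(z,\omega)\to_{6N+8}(z',\omega)$.*

**Proof.** (a) Suppose first that both points lie in the open face

$$F=\{x: sx_k=\varrho,\ |x_i|<\varrho\text{ for }i\ne k\},\qquad s=\pm1.$$

Under $\phi_{-t}$, entry $k$ blows up at a finite time $t^*$, while all other entries of $z,z',\omega$ stay bounded. Let $R=R(t)$ be its absolute value. Both $\phi_{-t}(z)/R$ and $\phi_{-t}(z')/R$ tend to $se_k$ as $t\uparrow t^*$.

In the variable $x/R$, the map $A_u$ is unchanged, and $\phi_{v/R^2}$ becomes the time-$v$ flow of $Y_{R^{-2}}$. Take the family $h_\theta$ of Lemma 3 at the regular vector $se_k$ with $\kappa=0$, and replace $Y_0$ by $Y_{R^{-2}}$ in it. By the implicit function theorem, there is $\theta(t)\to0$ for which it sends the first rescaled point to the second.

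In the original variable this is a network of depth $2N$. Its reaction times are $O(R^{-2})$. Its coupling times are bounded and have sum $O(|\theta|)$. It therefore tends to the identity uniformly on bounded sets. Applying $\phi_t$ afterwards proves

$$(z,\omega)\to_{2N+2}(z',\omega).$$

By closedness this extends to all $z'\in\overline F$.

(b) Let $F'$ be the open face $s'x_{k'}=\varrho$, where $k'\ne k$. The hyperplane $H=\{sx_k=s'x_{k'}\}$ is closed under cubing and contains a regular coordinate vector. Hence it is not $L$-invariant.

The relative interior of $\overline F\cap\overline{F'}$ spans $H$, so it contains a point $z^\circ$ with $Lz^\circ\notin H$. For small $\epsilon$ of the right sign, $A_\epsilon z^\circ\in\lambda_\epsilon F'$, where $\lambda_\epsilon\to1$. Apply (a) on that face and let $\epsilon\to0$. This gives

$$(z^\circ,\omega)\to_{2N+3}(z'',\omega)\quad\text{for every }z''\in\overline{F'}.$$

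Any face is reached by at most two such crossings. The total depth is $(2N+2)+2(2N+3)=6N+8$. ∎

### B.3 Proof of Proposition 3

By Lemma 3, depth $2n$ takes the input $x$ exactly to any sufficiently close $\tilde x$. It also takes every point of a neighborhood of the target $y$ exactly to $y$. So if $\tilde x\to_\ell\tilde y$ for suitable arbitrarily small perturbations $\tilde x,\tilde y$, then depth $\ell+4n$ fits the data exactly.

We also use the following observation. If $p$ is nonconstant with positive mean, then $A_up$ is positive for $u\ll0$ and has a negative entry for $u\gg0$. It therefore meets the boundary of the positive orthant. It follows that the vectors $A_{-u}q$, with $q$ a wall point, are dense.

**(1)** Perturb the $2m$ inputs and targets so that each has the form $p=A_{-u}q$, with these properties:

* $q$ is a wall point vanishing at some $j$, and $w_{ij}q_i^2$ has a unique maximizer $i$;
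* $A_u$ sends each of the other $2m-1$ vectors to a vector without zero entries.

The first property is obtained by perturbing $q$. The second is then obtained by perturbing the times, since each entry of $A_{u-u'}q'$ is a nonzero analytic function of $u-u'$.

We replace the inputs by their targets one at a time. Let $p=A_{-u}q$ have target $p'=A_{-u'}q'$, on a graph with $N$ nodes. As $c$ increases to the end of its range, exactly one entry of $T_cq$ diverges. The same holds for $T_{c'}q'$. We can thus choose $c'$, and then $c$, so that $T_cq$ and $A_{u-u'}T_{c'}q'$ have the same arbitrarily large sup norm. Lemmas 4 and 5 give

$$\begin{aligned}
(p,\omega)&\to_1(q,A_u\omega)\to_8(T_cq,A_u\omega)\to_{6N+8}(A_{u-u'}T_{c'}q',A_u\omega)\\
&\to_1(T_{c'}q',A_{u'}\omega)\to_8(q',A_{u'}\omega)\to_1(p',\omega).
\end{aligned}$$

The depth is $6N+27\le15N$. Summing over the samples and adding $4n$ gives $19n$.

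**(2)** Enlarge $K$ so that it meets each component of the regular set in a connected set. Let $Q$ be a closed ball containing $K$ in its interior.

Fix $p\in K$. By Lemma 3 and the density observation, there is a network $g$ of depth $2N+1$, defined on $Q$, such that $q=g(p)$ is a wall point. For small $c>0$, the point $\hat p=g^{-1}(T_cq)$ is regular and not equivalent to $p$. The pair $(p,\hat p)$ is therefore regular on two copies of $\mathcal G$.

Apply Lemma 3 to this pair. It gives an open neighborhood $\mathcal N\subset Q$ of $p$ and networks $k_v$ of depth $4N$, continuous in $v\in\mathcal N$, with

$$k_v(v)=p,\qquad k_v(\hat p)=\hat p,\qquad k_p=\mathrm{id}.$$

After shrinking $\mathcal N$, the networks $g_v=g\circ k_v$ are defined on $Q$. Conjugating Lemma 4 by $g_v$ gives

$$(v,\omega)\to_\ell(\hat p,\omega)\to_\ell(v,\omega),\qquad \ell=12N+10,$$

whenever the samples of $\omega$ lie in $Q$ and $g_v(\omega)$ has no zero entry. Passing through $\hat p$ thus moves a sample between two points of $\mathcal N$ with depth $2\ell$, provided this condition holds at both points.

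Cover $K$ by $M$ such neighborhoods. Join each input to its target by a chain of $M+1$ points, with consecutive points in a common neighborhood. We need $g_v(v')$ to have no zero entry whenever $v$ and $v'$ belong to different chains. Each $g_v$ is a diffeomorphism, so these are finitely many open dense conditions on the chain points. They all hold after an arbitrarily small perturbation.

Moving the samples one at a time gives total depth at most $(2\ell M+4N)m$.

**(3)** The outputs of depth $\ell$ are a smooth image of an open subset of $\mathbb R^{2\ell}$. This image is null when $2\ell<n$. ∎

## C Approximation

Fix disjoint compact intervals $J_1,\dots,J_M\subset(0,\infty)$ of positive length, with midpoints $\mu_1,\dots,\mu_M$. A *box* on one of the graphs is a set

$$\{x:s_ix_i\in J_{a(i)}\text{ for all }i\},$$

where $s_i=\pm1$ and the *colors* $a(i)$ are distinct. On a box, $r_a$ denotes the absolute value of the feature of color $a$, and $\partial_a=\partial/\partial r_a$. Let $\chi_{ab}$ be $1$ on the boxes where some edge has colors $a,b$, and $0$ on the others.

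**Lemma 6.** *For every $\eta>0$, one network maps every box of every graph into the $\eta$-neighborhood of its center.*

**Proof.** Let $K$ be the disjoint union of all the boxes. Let $\mathfrak g$ be the Lie algebra generated by $Lx$ and $Y=Y_1$, acting on all the graphs at once. Its closure $\mathfrak L$ among the smooth vector fields on $K$, in the $C^\infty$ topology, is again a Lie algebra.

**(a) Isolating an edge.** Let $\Lambda$ be a continuous linear functional vanishing on $\mathfrak L$, extended complex-linearly. The field (2), with $B=L$, is holomorphic in $\sigma$ near $0$, and $\Lambda(X_\sigma)=0$ there.

This field continues holomorphically along every path avoiding the disjoint segments $\{-r^{-2}:r\in J_a\}$. A loop around the $a$th segment reverses $\rho_i$ exactly at the nodes of color $a$. Returning to $\sigma=0$, we find that $\Lambda$ annihilates

$$\sum_{i,j}\epsilon_{a(i)}\epsilon_{a(j)}L_{ij}x_j\,\partial_{x_i}\qquad\text{for all }\epsilon\in\{\pm1\}^M.$$

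Fix $a\ne b$, multiply by $\epsilon_a\epsilon_b$ and average. By the Hahn-Banach theorem,

$$R=\chi_{ab}\,w_{ij}(x_j\partial_{x_i}+x_i\partial_{x_j})\in\mathfrak L,$$

where $i,j$ are the nodes of colors $a,b$.

**(b) Hamiltonian fields on an edge.** In the coordinates $\xi=(x_i+x_j)^2$ and $\zeta=(x_i-x_j)^2$, put

$$H_{p,q}=\chi_{ab}\,\xi^p\zeta^q\big((4q-1)\xi\partial_\xi-(4p-1)\zeta\partial_\zeta\big).$$

Where $\chi_{ab}=1$, we have

$$R=-2w_{ij}H_{0,0},\qquad x_i^3\partial_{x_i}+x_j^3\partial_{x_j}=\tfrac12(H_{0,1}-H_{1,0}).$$

Direct computation gives

$$\begin{aligned}
[H_{0,0},H_{p,q}]&=(q-p)H_{p,q},\\
[H_{1,0},H_{p,q}]&=(1-p-3q)H_{p+1,q},\\
[H_{0,1},H_{p,q}]&=(3p+q-1)H_{p,q+1}.
\end{aligned}$$

The linear part of $Y$ and its cubic terms at the other nodes commute with $R$. Hence, for $k\ge1$,

$$2\operatorname{ad}_R^kY=(2w_{ij})^kH_{1,0}-(-2w_{ij})^kH_{0,1}.$$

The weight $w_{ij}$ takes finitely many positive values. Polynomial interpolation at $0$ and at the points $\pm2w_{ij}$ therefore gives $H_{1,0},H_{0,1}\in\mathfrak L$. The bracket relations then give $H_{p,q}\in\mathfrak L$ for all $p,q\ge1$.

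With $h=\xi^{p-1/4}\zeta^{q-1/4}$, we can write

$$H_{p,q}=4\chi_{ab}(\xi\zeta)^{5/4}(h_\zeta\partial_\xi-h_\xi\partial_\zeta).$$

Polynomials multiplied by $(\xi\zeta)^{3/4}$ are $C^\infty$-dense on compact subsets of the open quadrant. So this expression lies in $\mathfrak L$ for every smooth $h$.

The cases $x_ix_j>0$ and $x_ix_j<0$ embed $J_a\times J_b$ in the disjoint regions $\xi>\zeta$ and $\xi<\zeta$, where $h$ can be chosen independently. Both embeddings have Jacobian $\pm8(r_a^2-r_b^2)$. Therefore, for every smooth $h(r_a,r_b)$,

$$\chi_{ab}\,D(r_a,r_b)\big((\partial_bh)\partial_a-(\partial_ah)\partial_b\big)\in\mathfrak L,\qquad D(r,r')=|r^2-r'^2|^{3/2}.\tag{3}$$

**(c) A contracting field.** Take distinct colors $a,b,c$, and set $f=D(r_a,r_b)/D(r_a,\mu_b)$. By (3), the fields $\chi_{ac}D(r_a,r_c)\partial_a$ and $\chi_{ab}f\partial_b$ lie in $\mathfrak L$. Their bracket is

$$\chi_{ab}\chi_{ac}\,D(r_a,r_c)\,f\,\frac{3r_a(r_b^2-\mu_b^2)}{(r_a^2-r_b^2)(r_a^2-\mu_b^2)}\,\partial_b.$$

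The denominator is positive, because $J_a$ and $J_b$ are disjoint. Let $W$ be minus the sum of these brackets over all triples. Then

$$W=-\sum_b\gamma_b\,(r_b-\mu_b)\,\partial_b.$$

Here $\gamma_b>0$ throughout a box if the node of color $b$ is an end of a path with two edges, and $\gamma_b=0$ otherwise. In a connected graph with at least three nodes, only the center of a star falls in the second case.

To treat it, note that for every smooth $\psi$, formula (3) supplies a field $\chi_{ab}(\psi(r_a)\partial_a+g\,\partial_b)$, for some function $g(r_a,r_b)$. Bracket the field for $(a,c)$ and $\psi=1$ with the field for $(a,b)$ and $\psi=\frac12(r_a-\mu_a)^2$. The result has $\partial_a$-component $\chi_{ab}\chi_{ac}(r_a-\mu_a)$, and its other components are along $\partial_b$ and $\partial_c$.

Let $W'$ be minus the sum of these brackets. At the center of a star, with color $a$, its component is a negative multiple of $r_a-\mu_a$.

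Fix a small $\eta'>0$. For large $\lambda$, each $\partial_a$-component of $W'+\lambda W$ has strictly the sign of $\mu_a-r_a$ wherever $|r_a-\mu_a|\ge\eta'$. By compactness, the same holds for some $Z\in\mathfrak g$. The flow of $Z$ keeps every box inside itself, and in finite time brings each $r_a$ within $\eta'$ of $\mu_a$. The product formulas approximate this map by a network, uniformly on $K$. ∎

**Proof of Proposition 4.** Every network has the properties in (2) on its domain. They pass to almost everywhere limits, so (1) implies (2).

Assume (2). Multiplying each $F^a$ by $\min(1,C/\|F^a\|)$ preserves these properties, so we may assume the maps are bounded.

Choose short intervals of equal length, separated by much shorter gaps, that nearly fill a long interval $(0,T)$. The boxes then carry almost all the Gaussian measure. By the Lebesgue differentiation theorem, we can arrange that, outside a set of measure $\varepsilon$, each point lies in a box and $F^a$ is within $\varepsilon/3$ of its average over that box.

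The automorphisms and the sign change $x\mapsto-x$ together act freely on the boxes, and the averages transform accordingly. Choose one box from each orbit. The centers of these boxes are regular and pairwise inequivalent. Each average orders twins weakly as its center does. After moving the averages by less than $\varepsilon/3$, they form admissible data with the centers.

Proposition 2 gives a network $\Phi$ fitting these data. By symmetry, $\Phi$ sends the center of every box to within $\varepsilon/3$ of its average. It is continuous near the finitely many centers. Composing it with the network of Lemma 6, for sufficiently small $\eta$, proves (1). ∎
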